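# A Theoretical Analysis of Consistency Training and Flow Distillation: Stretched-Exponential Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency models generate a sample with one network evaluation and, like deep Q-learning, are trained against a frozen target network. Known bounds on the number of time steps used in training assume that the probability flow is Lipschitz. We show that, for arbitrary bounded data in $\mathbb R^d$ and any fixed small relative accuracy, the worst-case number of steps is $\exp(d^{\Theta(1)})$. On one side, $\exp(\tilde O(\sqrt d))$ steps suffice for every distribution. On the other, for every time grid with at most $\exp(d^c)$ steps, there is a distribution supported near a sphere on which exact least-squares training collapses to the center of that sphere. The same two bounds hold for the Lipschitz constant needed to approximate the flow map in mean square. In particular, there is a Gaussian mixture whose flow map no $\exp(d^c)$-Lipschitz function approximates appreciably better than the zero function. The analysis treats consistency training as fitted Q-iteration on a Markov chain with concentration coefficient one.

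## 1 Introduction

Diffusion models turn noise into data by integrating a differential equation, at one network evaluation per step. Consistency models (Song et al., 2023) replace the integration by a single network, which is meant to approximate the flow map of the probability flow ODE. Progressive distillation (Salimans and Ho, 2022) and mean flows (Geng et al., 2025) aim at the same map.

The two families have very different guarantees. Given accurate scores, diffusion samplers need only polynomially many steps for every distribution with bounded support (Chen et al., 2023; Lee et al., 2023). For consistency training, polynomially many time steps suffice if the flow maps have a polynomial Lipschitz constant (Li et al., 2024). Lyu et al. (2023) list their Lipschitz assumption first among the limitations of their analysis. Chen et al. (2025) point out that the size of the constant is unclear, and that Grönwall's inequality gives only an exponential bound.

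This leaves two questions. How many time steps does consistency training need for general data? And how large a Lipschitz constant does a network need to approximate the flow map in mean square? Examples with a large worst-case derivative answer neither, since the derivative may be large only on a negligible set.

We start from the analysis of deep Q-learning by Fan et al. (2019). There, freezing the target network turns each update into a regression onto a Bellman operator. The final error then splits into an algorithmic term and regression errors weighted by concentration coefficients. Two features distinguish the present setting.

First, the underlying Markov chain has exactly the training distributions as its marginals. Regression errors therefore add up without amplification.

Second, the chain is random, while the generator must be deterministic. Training returns the conditional mean of the chain's endpoint, so the algorithmic error is a conditional variance. It is small only if two copies of the chain with a common start end close together.

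We make three contributions.

1. We prove that $\exp(\tilde O(\sqrt d))$ steps suffice for all bounded data at fixed accuracy.
2. We prove that $\exp(d^c)$ steps are necessary, even to improve appreciably on a constant output.
3. We prove the same two bounds for Lipschitz approximation of the flow map. This lower bound does not depend on the loss or the training method.

### 1.1 Related Works

The closest work is Li et al. (2024), who study the same sequence of least-squares problems and also sum the regression errors along it. They obtain a discretization error $\tilde O(L_f^3d^{5/2}/N)$ in $W_1$ with $N$ steps, assuming that all intermediate flow maps are $L_f$-Lipschitz. Lipschitz conditions also appear in Song et al. (2023), Lyu et al. (2023) and Dou et al. (2024). Chen et al. (2025) avoid them by assuming approximate self-consistency along the exact flow, so they do not bound the discretization error of training. Issenhuth et al. (2025) study the discrepancy between training and distillation. Yakovlev (2026) treats data near a low-dimensional surface, and Spagnoletti et al. (2026) analyze multistep sampling.

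Up to rescaling, the flow map is the heat flow map of Kim and Milman (2012). For Gaussian mixtures, Mikulincer and Shenfeld (2023) bound its Lipschitz constant by an exponential in the squared radius of the centers. In our normalization this is $e^{O(d)}$ at a fixed noise level. Gao et al. (2026) relate the difficulty of distillation to Grönwall-type stability bounds. We reduce the exponent to $\tilde O(\sqrt d)$ for mean-square approximation and show that a power of $d$ must remain.

Several ingredients are borrowed. The analogy with deep Q-learning is noted by Song et al. (2023). Our chain is the update of Song et al. (2021) with an exact posterior draw. The upper bound uses Lipschitz approximation off a small set in the manner of Crippa and De Lellis (2008). The lower bound uses superposition coding (Cover, 1972), soft covering (see Cuff, 2013), and the sharp transition of random codes under diffusion (Biroli et al., 2024; see also Xun and Price, 2026). Alternating nonlinear maps with random rotations is reminiscent of chaos in random networks (Poole et al., 2016).

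### 1.2 Notation

Let $\gamma=N(0,I_d)$, and let $\varphi$ be the standard Gaussian density in any dimension. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a random vector, $\|U\|=(\mathbb E|U|^2)^{1/2}$. For a function, $\|f\|_p$ is its $L^2(p)$ norm and $\|f\|=\|f\|_\gamma$. Put $R=2\sqrt d$, and let $\mathcal P_d$ be the set of distributions supported on $\{|x|\le R\}$. The letters $c,C$ denote positive absolute constants.

## 2 Background

### 2.1 Probability Flow

Let $X\sim\mu$ and $Z\sim\gamma$ be independent, and let $Y_t=tX+Z$ have density $p_t$. Thus $t=0$ is pure noise, and $Y_t/t$ is the data at noise level $1/t$. The usual Gaussian interpolants differ from this one by deterministic changes of time and scale.

The probability flow is
$$y'(t)=m_t(y(t)),\qquad m_t(y)=\mathbb E[X\mid Y_t=y].$$
It carries $p_s$ to $p_t$. The *flow map* is $\Phi_T(z)=y(T)/T$, where $y(0)=z$. It pushes $\gamma$ to $\mu*N(0,T^{-2}I_d)$. Differentiation gives
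$$\nabla m_t(y)=t\,\mathrm{Cov}(X\mid Y_t=y)\succeq0. \tag{2.1}$$
Hence the Jacobian $J(s,t)$ of the flow from time $s$ to time $t\ge s$ has all singular values at least one. Along any trajectory, it follows that
$$\|J(s',t')\|_{\rm op}\le\|J(s,t)\|_{\rm op}\qquad(s\le s'\le t'\le t). \tag{2.2}$$

### 2.2 Consistency Training

Fix a grid $0=t_0<\dots<t_N$ with steps $h_l=t_{l+1}-t_l$. Consistency training matches predictions at adjacent times on the same pair $(X,Z)$, holding the less noisy prediction fixed. We use the squared loss, as do Li et al. (2024).

> **Algorithm 1 (Consistency Training)**
>
> 1. Fit $\hat f_N$ by least-squares regression of $X$ on $Y_{t_N}$.
> 2. For $l=N-1,\dots,0$, fit $\hat f_l$ by least-squares regression of $\hat f_{l+1}(Y_{t_{l+1}})$ on $Y_{t_l}$.
> 3. Output the generator $\hat f_0$. Let $\hat\mu$ be the law of $\hat f_0(Z)$.

## 3 Understanding Consistency Training

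With the target frozen, the regression function at step $l$ is $\mathcal T_l\hat f_{l+1}$, where
$$(\mathcal T_lf)(y)=\mathbb E[f(y+h_lX)\mid Y_{t_l}=y].$$
This is the Bellman operator of the following chain. Start from $S_0\sim\gamma$. At step $l\le N$, draw $\xi_l$ from the posterior of $X$ given $Y_{t_l}=S_l$. If $l<N$, set $S_{l+1}=S_l+h_l\xi_l$. Algorithm 1 is fitted Q-iteration for this chain, with a single action and terminal reward $\xi_N$.

Exact regression gives $f_N=m_{t_N}$ and $f_l=\mathcal T_lf_{l+1}$. These functions are also the only fixed point when all times are trained together against a target network over an unrestricted function class. Define the total regression error
$$\varepsilon_{\rm stat}=\|\hat f_N-f_N\|_{p_{t_N}}+\sum_{l<N}\|\hat f_l-\mathcal T_l\hat f_{l+1}\|_{p_{t_l}}.$$

**Lemma 3.1 (Error Propagation).** *The pair $(\xi_l,S_l)$ has the law of $(X,Y_{t_l})$, and $(\xi_l,S_{l+1})$ has the law of $(X,Y_{t_{l+1}})$. Moreover, $f_0(S_0)=\mathbb E[\xi_N\mid S_0]$ and $\|\hat f_0-f_0\|\le\varepsilon_{\rm stat}$.*

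*Proof.* The claims about laws follow by induction from $Y_{t_{l+1}}=Y_{t_l}+h_lX$. The formula for $f_0$ is the Markov property. By Jensen's inequality, $\|\mathcal T_lf\|_{p_{t_l}}\le\|f\|_{p_{t_{l+1}}}$, and telescoping gives the last claim. ∎

Let $(S'_l,\xi'_l)$ be a second copy of the chain, with $S_0'=S_0$ and conditionally independent given $S_0$. Then
$$V:=\|\xi_N-f_0(S_0)\|^2=\|X\|^2-\|f_0\|^2,\qquad\|f_0\|^2=\mathbb E\langle\xi_N,\xi_N'\rangle. \tag{3.1}$$
Since $\xi_N\sim\mu$,
$$\|X\|-\|f_0\|-\varepsilon_{\rm stat}\le W_2(\hat\mu,\mu)\le\sqrt V+\varepsilon_{\rm stat}. \tag{3.2}$$

## 4 Theoretical Results

The first result bounds the algorithmic error by the error of any Lipschitz approximation to the flow map.

**Theorem 4.1 (Upper Bound).** *Let $\mu\in\mathcal P_d$, $T\ge1$ and $t_l=lT/N$. For every Lipschitz $g:\mathbb R^d\to\mathbb R^d$,*
$$\sqrt V\le\frac{\sqrt d}T+\|g-\Phi_T\|+\mathrm{Lip}(g)\Big(\frac{2RT}{\sqrt N}+\frac{8(RT)^3}N\Big). \tag{4.1}$$
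*Moreover, if $\varepsilon\in(0,1/2)$, $T=1/\varepsilon$ and $\log N\ge C\sqrt d\log(d/\varepsilon)/\varepsilon$, then $W_2(\hat\mu,\mu)\le3\varepsilon\sqrt d+\varepsilon_{\rm stat}$.*

*Proof.* See §A. ∎

The main theorem shows that the exponential dependence on a power of $d$ is real.

**Theorem 4.2 (Collapse).** *There are $c>0$ and $d_0$ such that the following holds for $d\ge d_0$. For every grid with $N\le\exp(d^c)$, there is $\mu\in\mathcal P_d$, supported on $\{x:\big||x|^2/d-1\big|\le d^{-c}\}$, for which*
$$\|f_0\|^2\le d^{1-c}.$$
*Consequently, $W_2(\hat\mu,\mu)\ge(1-2d^{-c/2})\sqrt d-\varepsilon_{\rm stat}$.*

Every data point has norm about $\sqrt d$, but a typical generated point has norm $o(\sqrt d)$. This happens with infinite data, an unrestricted function class and exact optimization. For each fixed $\varepsilon\in(0,1)$, the two theorems show that the smallest grid on which exact training achieves $W_2\le\varepsilon\sqrt d$ throughout $\mathcal P_d$ has $\exp(d^{\Theta(1)})$ steps.

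*Proof Sketch of Theorem 4.2.* The atoms of $\mu$ are nearly orthogonal, so by (3.1) it suffices to make the two chains end at different atoms. We superpose $K=d^{\Omega(1)}$ levels of random codes, which become decodable one after another. Before its transition a level looks Gaussian, and afterwards it is a known shift. During the transition, the chain splits into independent blocks in a random basis.

In a small fraction of the blocks, two codewords are nearly tied, and the flow stretches the direction between them by a large factor. These rare blocks are enough to double the distance between the chains. The next random basis spreads the difference over all blocks again. The initial distance is at least $N^{-1/2}$, so $K$ doublings separate the chains. The full proof is in §6.

## 5 Extension to Flow Distillation

Inequality (4.1) can be read in reverse: when training fails on a very fine grid, the flow map has no Lipschitz approximation.

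**Theorem 5.1.**

*(a) For every $\mu\in\mathcal P_d$, $T\ge2$ and $\varepsilon\in(0,1)$, there is $g$ with $\|g-\Phi_T\|\le\varepsilon\sqrt d$ and $\log\mathrm{Lip}(g)\le C\sqrt d\log(dT)/\varepsilon$.*

*(b) There is $c'>0$ such that, for all large $d$ and $2\le T\le\exp(d^{c'})$, some $\mu\in\mathcal P_d$ with $\|X\|^2=(1+o(1))d$ satisfies*
$$\|g-\Phi_T\|\ge(1-1/T-d^{-c'})\sqrt d\qquad\text{whenever }\mathrm{Lip}(g)\le\exp(d^{c'}).$$

*Proof.* Part (a) is proved in §A. For (b), apply Theorem 4.2 to the uniform grid on $[0,T]$ with $N=\lfloor\exp(d^c)\rfloor$. By (3.1), $\sqrt V\ge(1-2d^{-c})\sqrt d$. With $c'=c/2$, the last term of (4.1) is at most $\exp(-d^c/3)$ for large $d$. The claim follows. ∎

The zero function has squared error $\|X\|^2+d/T^2$, so for large $T$ no function in (b) improves on it appreciably. The obstruction is already present at $T=10$, where the flow ends at a smooth Gaussian mixture.

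A ReLU network with $k$ weight matrices, width $w\ge d$ and weights bounded by one, as in Fan et al. (2019), is $w^k$-Lipschitz. Approximating the flow map therefore requires $k\log w\ge d^{c'}$, however the network is trained. This concerns the flow map itself. It does not exclude other maps with the same output law.

## 6 Proof of the Main Theorem

Let $a\ge10$ be an absolute integer constant, chosen in §B.5. For an integer $K$, put
$$n=K^{20},\qquad P=n^a,\qquad D=P^{41},\qquad\eta=e^{-K}.$$
Take the largest $K$ with $KD\le d$, so that $K=d^{\Omega(1)}$. We assume throughout that $d$ is large and $N\le e^{K/10}$.

We construct a random $\mu$ with the following two properties, where $\mathbb P$ includes the randomness of $\mu$:
$$\mathbb P\Big(\big|\langle x,x'\rangle-d\,\mathbf 1\{x=x'\}\big|\le Cd/K\ \text{ for all atoms }x,x'\Big)\ge\tfrac12, \tag{6.1}$$
$$\mathbb P(\xi_N=\xi'_N)\le1/K. \tag{6.2}$$
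Some realization then satisfies the event in (6.1) and has $\mathbb P(\xi_N=\xi'_N\mid\mu)\le2/K$. For it, (3.1) gives $\|f_0\|^2\le Cd/K$. With (3.2), this proves the theorem for a sufficiently small $c$.

A *$(k,L)$-code* consists of independent vectors $u_1,\dots,u_L\sim N(0,I_k/k)$. We use the standard estimate
$$\mathbb P\big(|\langle u_i,u_{i'}\rangle-\mathbf 1\{i=i'\}|>x\big)\le2e^{-ckx^2}\qquad(0<x\le1). \tag{6.3}$$

**Lemma 6.1 (Sharp Transition).** *Take a $(k,L)$-code for which $B=\sqrt{2\log L}$ lies in $[K^2/2,\,5\sqrt k/K]$. Let $Y=bu_i+Z$, with $i$ uniform and $Z\sim N(0,I_k)$.*

*(a) Suppose $0\le b\le(1-\frac1{20K})B$. The law of $Y$ given the code is within expected total variation $\eta$ of $N(0,(1+b^2/k)I_k)$. Any guess of $i$ from $Y$ and the code is correct with probability at most $\eta$.*

*(b) Suppose $b\ge(1+\frac1{20K})B$. Then $i$ can be decoded with error probability at most $\eta$.*

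*Proof.* See §B.1. ∎

**Step (i): grids with a gap.** For $j=0,\dots,K$, let $\mathcal I_j$ be the interval with center $(1+j/K)/K$ and half-width $1/(4K^2)$. Suppose some $\mathcal I_j$, with center $\tau$, contains no grid point. Let $\mu$ be uniform on $\sqrt d$ times a $(d,\lceil e^{\tau^2d/2}\rceil)$-code. Then (6.3) gives (6.1).

Let $l$ be the last index with $t_l<\tau$. Given $S_l$ and the code, $\xi'_l$ is independent of $\xi_l$, so it is a randomized guess. By Lemmas 3.1 and 6.1(a), $\mathbb P(\xi_l=\xi_l')\le\eta$. For $l\le i<N$, both $\xi_i$ and $\xi_{i+1}$ equal the decoding of $S_{i+1}$, except with probability $2\eta$. Hence $\mathbb P(\xi_N=\xi_N')\le(4N+1)\eta$, which gives (6.2).

We may now choose grid points $\alpha_j=t_{\ell_j}\in\mathcal I_j$ for all $j$. For $j\ge1$, put $\tau_j=(1+(j-\frac12)/K)/K$. Then
$$\alpha_{j-1}\le\big(1-\tfrac1{8K}\big)\tau_j,\qquad\big(1+\tfrac1{8K}\big)\tau_j\le\alpha_j\le3/K. \tag{6.4}$$

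**Step (ii): the construction.** Level $j\in\{1,\dots,K\}$ acts on the first $jD$ coordinates. It consists of a Haar orthogonal matrix $U_j$ of size $jD$ and $jD/n$ blocks. Each block has its own $(n,L)$-code, with $L=\lceil e^{K^4/2}\rceil$.

A label $A_j$ selects one codeword in each block. Let $C_j$ be $a_jU_j$ applied to their concatenation, where $a_j=K^2/\tau_j$. Its variance per coordinate is $s_j=a_j^2/n\le K^{-14}$. Put $v_j=1+\sum_{i>j}s_i$.

The top level has a separate $(d,\lceil e^{8d/K^2}\rceil)$-code for every value of $A=(A_1,\dots,A_K)$. An index $A_0$ selects a codeword from the code belonging to $A$. Let $G$ be $\sqrt d$ times that codeword. All codes and matrices are independent, and we denote them collectively by $\mathcal C$. Given $\mathcal C$, let $\mu$ be the law of
$$X=C_1+\dots+C_K+G,$$
with all indices independent and uniform. Almost surely, an atom determines its indices.

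There are at most $e^{9d/K^2}$ atoms. With probability $1-o(1)$, all block codewords have norm at most $2$, so $\sum_j|C_j|\le2K^{-6}\sqrt d$. A union bound in (6.3) for the top-level codewords now gives (6.1).

Let $\mu^{(j)}$ be the data law obtained by replacing $C_{j+1},\dots,C_K$ and $G$ with independent Gaussians having their unconditional laws. Let $p_t^{(j)}$ be the corresponding density of $Y_t$.

**Lemma 6.2.** *Let $0\le j\le K$.*

*(a) For $t\le\alpha_j$, the laws of $(A_{\le j},Y_t)$ under $\mu$ and $\mu^{(j)}$ are within expected total variation $d\eta$.*

*(b) For $t\le\alpha_j$, a guess from $(Y_t,\mathcal C)$ of $A_0$, or of one block index above level $j$, is correct with probability at most $2\eta$.*

*(c) For $t\ge\alpha_j$, the labels $A_{\le j}$ can be decoded from $(Y_t,\mathcal C)$ with error probability at most $2Kd\eta$.*

*Proof.* See §B.2. ∎

As in Step (i), part (c) shows that, outside an event of probability $8NK^2d\eta$,
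$$\text{in each chain and for every }j,\text{ the labels }A_{\le j}\text{ are constant from step }\ell_j-1\text{ on.} \tag{6.5}$$

**Step (iii): isolating one level.** The chains sample level-$j$ codewords before time $\alpha_{j-1}$, so their positions depend on that level's codes. To remove this dependence, we define an ideal process with law $\mathbb P_j$.

- In steps $l<\ell_{j-1}$, both chains use the data law $\mu^{(j-1)}$.
- In steps $\ell_{j-1}\le l<\ell_j$, each chain uses $\mu^{(j)}$ conditioned on the labels $A_{<j}$ it drew at step $\ell_{j-1}-1$. Here the level-$j$ codes are fresh, common to both chains, and of size $L^-=L-2\ell_{j-1}$.

**Lemma 6.3 (Decoupling).** *Let $E$ be an event determined by the positions of both chains up to $\ell_j$, their labels $A_{<j}$ before step $\ell_j$, and the level-$j$ codewords drawn in steps $\ell_{j-1},\dots,\ell_j-1$. Then $\mathbb P(E)\le2\mathbb P_j(E)+\sqrt\eta$.*

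*Proof.* See §B.3. ∎

Let $\Gamma_j^-$ and $\Gamma_j^+$ be the norms of the first $jD$ coordinates of $S_l-S'_l$ at $l=\ell_{j-1}$ and $l=\ell_j$. Let $E_j$ be the event that the chains draw the same $A_{<j}$ at step $\ell_{j-1}-1$ and the same $A_j$ at step $\ell_j-1$.

**Lemma 6.4 (Doubling).** *We have $\mathbb P_1(\Gamma_1^-<N^{-1/2})\le K^{-3}$. For every $j\in\{1,\dots,K\}$,*
$$\mathbb P_j\Big(E_j\cap\big\{\Gamma_j^->P^{-9}\sqrt{jD}\ \text{ or }\ \Gamma_j^+<2\Gamma_j^-\big\}\Big)\le K^{-3}.$$

*Proof.* See §B.5. ∎

**Step (iv): conclusion.** Suppose that $\xi_N=\xi_N'$ and that (6.5) holds. Then every $E_j$ holds. If none of the events in Lemma 6.4 occurs, then $\Gamma_{j+1}^-\ge\Gamma_j^+\ge2\Gamma_j^-$ for all $j<K$, and so
$$2^{K-1}e^{-K/20}\le\Gamma_K^-\le\sqrt d.$$
This is false for large $d$. By Lemma 6.3,
$$\mathbb P(\xi_N=\xi'_N)\le8NK^2d\eta+(K+1)(2K^{-3}+\sqrt\eta)\le1/K.$$
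This proves (6.2), and hence Theorem 4.2. ∎

## 7 Conclusion

At fixed accuracy, the worst-case number of steps in consistency training is $\exp(d^{\Theta(1)})$. So is the worst-case Lipschitz constant needed to approximate the flow map in mean square.

The exponent in the lower bounds is small and has not been optimized, and we do not know whether the exponent $1/2$ in the upper bounds is sharp. Theorem 4.2 concerns the squared loss and a grid fixed before the distribution. Whether other losses can produce a good generator without approximating the flow map remains open.

## A Proofs of the Upper Bounds

**Proof of (4.1).** Run the flow backward from $y(T)=S_N$. Then $y(t)\sim p_t$ and $\Phi_T(y(0))=S_N/T$. Differentiating the posterior gives
$$y''=\mathrm{Cov}\big(X,\langle y,X\rangle-t|X|^2\mid Y_t=y\big)+t\,\mathrm{Cov}(X\mid Y_t=y)\,m_t(y).$$
Since $\|y(t)\|\le2TR$, we obtain $\|y''(t)\|\le4TR^3$.

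Put $h=T/N$, $\delta_l=S_l-y(t_l)$ and $\bar m_l=(y(t_{l+1})-y(t_l))/h$. Then $\delta_l=\delta_{l+1}-h(\xi_l-\bar m_l)$. By Lemma 3.1 and the Markov property,
$$\mathbb E[\xi_l\mid S_{l+1},\dots,S_N]=m_{t_{l+1}}(S_{l+1}).$$
By (2.1), $\langle\delta_{l+1},m_{t_{l+1}}(S_{l+1})-y'(t_{l+1})\rangle\ge0$. Also $\|\bar m_l-y'(t_{l+1})\|\le4hTR^3$. Therefore
$$\|\delta_l\|^2\le\|\delta_{l+1}\|^2+8h^2TR^3\|\delta_{l+1}\|+4h^2R^2.$$
As $\delta_N=0$, the number $x=\max_l\|\delta_l\|$ satisfies $x^2\le8hT^2R^3x+4hTR^2$. Hence $x\le2RT/\sqrt N+8(RT)^3/N$.

The conditional mean is the best predictor, so
$$\sqrt V\le\|\xi_N-g(S_0)\|\le\|\xi_N-S_N/T\|+\|\Phi_T-g\|+\mathrm{Lip}(g)\|\delta_0\|.$$
The first term on the right equals $\sqrt d/T$. ∎

**Proof of Theorem 5.1(a).** Let $\Sigma_t=\mathrm{Cov}(X\mid Y_t)$ and $\mathrm{mmse}(\lambda)=\mathbb E\,\mathrm{tr}\,\Sigma_{\sqrt\lambda}$. We use two known identities, due respectively to Guo et al. (2005) and to the covariance evolution in stochastic localization (Eldan, 2020):
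$$\frac{\mathrm d}{\mathrm d\lambda}I(X;Y_{\sqrt\lambda})=\tfrac12\mathrm{mmse}(\lambda),\qquad\mathrm{mmse}'(\lambda)=-\mathbb E\,\mathrm{tr}\,\Sigma_{\sqrt\lambda}^2.$$
Integration by parts and the Gaussian capacity bound give
$$\int_0^Tt^3\,\mathbb E\,\mathrm{tr}\,\Sigma_t^2\,\mathrm dt\le I(X;Y_T)\le\tfrac d2\log(1+4T^2).$$

Along the trajectory from $z$, let $\Lambda(z)=\int_0^T\|\nabla m_t(y(t))\|_{\rm op}\,\mathrm dt$. Times $t\le1/R$ contribute at most $1/2$. Cauchy–Schwarz on the remaining times gives
$$\|\Lambda\|\le\tfrac12+\sqrt{I(X;Y_T)\log(RT)}\le\lambda_0:=C\sqrt d\log(dT).$$
Put $\lambda=4\lambda_0/\varepsilon$ and $\Omega=\{\Lambda\le\lambda\}$. Then $\gamma(\Omega^c)\le\varepsilon^2/16$.

The map $\nabla m_t$ is $8T^2R^3$-Lipschitz. Let $\kappa=(2RT)^{-3}$. If $z\in\Omega$ and $|z-z'|<\kappa e^{-\lambda-1}$, Grönwall's inequality keeps the two trajectories within $e^{\lambda+1}|z-z'|<\kappa$ of each other.

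The map $\Psi(z)=\Phi_T(z)-z/T$ is bounded by $R$. It is therefore $2Re^{\lambda+1}/\kappa$-Lipschitz on $\Omega$. Extend it from $\Omega$ by Kirszbraun's theorem, project onto the ball of radius $R$, and add $z/T$. The resulting $g$ has the required Lipschitz constant, and $\|g-\Phi_T\|\le2R\cdot\varepsilon/4=\varepsilon\sqrt d$. ∎

Substituting this $g$ into (4.1) and using (3.2) proves the second claim of Theorem 4.1.

## B Proofs of Auxiliary Results

### B.1 Proof of Lemma 6.1

Let $x=B/(2000K)\ge K/4000$. Adding noise and rescaling simulates any smaller $b$. We may thus take $b=B-100x$ in (a) and $b=B+100x$ in (b). Below we discard events of total probability $O(e^{-cx^2})=o(\eta)$. Write $u=u_i$. We may assume $\big||u|-1\big|\le x/\sqrt k$ and $|\langle Z,u\rangle|\le x|u|$. Note that $b\le\sqrt k$.

(a) Let $p$ be the stated Gaussian density, which is the unconditional density of $Y$. Put $\iota(u,y)=\log(\varphi(y-bu)/p(y))$. Except with probability $e^{-x^2}$, we have $p(Y)\ge e^{-x^2}\varphi(Y)$. Then
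$$\iota(u,Y)\le x^2+b\langle Z,u\rangle+\tfrac12b^2|u|^2\le x^2+\tfrac12(b+2x)^2\le\log L-2x^2.$$

In the likelihood ratio $L^{-1}\sum_ie^{\iota(u_i,y)}$, remove the terms that violate this bound. Their expected integral against $p$ is $o(\eta)$. The remaining sum has variance at most $e^{-2x^2}$ for each $y$, which proves the total variation bound. Each remaining term is also at most $e^{-2x^2}$. Hence the best guessing probability, $\mathbb E\int\max_iL^{-1}e^{\iota(u_i,y)}p(y)\,\mathrm dy$, is at most $\eta$.

(b) Both $b^2/k$ and $x/\sqrt k$ are $O(K^{-2})$, so we may assume $|Y|/\sqrt k\le1+O(K^{-2})$. Given $Y$, its inner products with the other codewords are $N(0,|Y|^2/k)$. By a union bound, all of them are at most $(B+x)|Y|/\sqrt k\le B+2x$. On the other hand, $\langle Y,u\rangle\ge b-4x>B+2x$. Choosing the largest inner product decodes $i$. ∎

### B.2 Proof of Lemma 6.2

Given $A$, Lemma 6.1(a) applies to $tG+Z$, since $t\sqrt d\le3\sqrt d/K$. This bounds the probability of guessing $A_0$. It also lets us replace $G$ by a Gaussian, jointly with $A$, at cost $\eta$.

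After this replacement, the block codewords are independent summands. For a block of level $i>j$, (6.4) gives $ta_i\le(1-\frac1{8K})K^2$. Replacing these blocks one at a time proves (a), since there are fewer than $d$ blocks. Revealing all other summands proves (b).

For (c), first take $t=\alpha_j$ and the law $\mu^{(j)}$, and suppose $A_{<j}$ is known. Subtract $t\sum_{i<j}C_i$ and apply $U_j^\top$ to the first $jD$ coordinates. After rescaling, each block is the channel of Lemma 6.1 with
$$b=\frac{a_j\alpha_j}{\sqrt{1+v_j\alpha_j^2}}\ge\big(1+\tfrac1{8K}\big)\big(1-O(K^{-2})\big)K^2.$$
By Lemma 6.1(b) and part (a), $A_j$ can be decoded under $\mu$ with error at most $2d\eta$, given $A_{<j}$. From $Y_t$ with $t\ge\alpha_j$ we can simulate each $Y_{\alpha_i}$ with $i\le j$. Decoding the levels in order proves (c). ∎

### B.3 Proof of Lemma 6.3

Consider the steps $l<\ell_j$ of both chains. Each step draws a top-level index and one index per block. Call such a draw *hidden* if it belongs to the top level, to a level above $j$, or to level $j$ with $l<\ell_{j-1}$. Put $j(l)=j-1$ for $l<\ell_{j-1}$ and $j(l)=j$ otherwise. Let $\mathcal G$ be the event that the following hold in both chains.

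1. The index of each hidden draw differs from every other index that either chain draws for the same block, or for the top level respectively.
2. At each step, $p_{t_l}(S_l)\ge(1-\frac1{4N})\,p_{t_l}^{(j(l))}(S_l)$.
3. The labels $A_{<j}$ are constant from step $\ell_{j-1}-1$ on.

**Step (i): the event $\mathcal G$ is likely.** Fix a hidden draw at step $l$. Given $\mathcal C$ and $S_{l+1}$, it is independent of later draws in its chain. Given $\mathcal C$ and $S_l$, it is independent of earlier draws and of the other chain. Any other draw is thus a randomized guess of it from one endpoint of its step. By Lemmas 3.1 and 6.2(b), condition 1 fails with probability $O(N^2d\eta)$.

For densities $p,p'$, the $p$-measure of $\{p<(1-\delta)p'\}$ is at most $\mathrm{TV}(p,p')/\delta$. By Lemma 6.2(a), condition 2 fails with probability $O(N^2d\eta)$. Condition 3 follows from (6.5). Altogether, $\mathbb P(\mathcal G^c)\le\sqrt\eta$.

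**Step (ii): comparison of likelihoods.** Given $\mathcal C$, a step draws $\xi_l$ with probability equal to its prior mass times $\varphi(S_l-t_l\xi_l)/p_{t_l}(S_l)$. On $\mathcal G$, replace every denominator by $p^{(j(l))}_{t_l}(S_l)$. The total cost is a factor $(1-\frac1{4N})^{-2N}\le2$.

For $l\ge\ell_{j-1}$, decrease the denominator further. Delete from the mixture $p^{(j)}_{t_l}$ all terms whose $A_{<j}$ differs from the retained one, or which use a level-$j$ codeword selected by a hidden draw. By conditions 1 and 3, the label actually drawn is not deleted. Divide the numerator and denominator by the prior mass of the remaining labels. The resulting bound for each step is
$$\Big(\prod_{\text{hidden draws}}\frac1{\text{code size}}\Big)\cdot(\text{ideal prior mass of the other indices})\cdot\frac{\varphi(S_l-t_l\xi_l)}{p_l^{\rm ideal}(S_l)}.$$
Here $p_l^{\rm ideal}$ is the density of $Y_{t_l}$ for the data law that the ideal process uses at step $l$.

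Condition on the matrices and on the codes below level $j$. Fix all indices and integrate over the other codes. By condition 1, the hidden codewords are independent Gaussians. They are also independent of the $L^-$ remaining codewords in each level-$j$ block, and the bound involves no further codewords.

For each choice of hidden indices, the last two factors, multiplied over steps, integrated over $E$ and summed over the other indices, therefore give $\mathbb P_j(E)$. The first factors sum to at most one over these choices. Thus $\mathbb P(E\cap\mathcal G)\le2\mathbb P_j(E)$. ∎

### B.4 Stretching in a Single Block

**Lemma B.1.** *Take an $(n,L')$-code with $B=\sqrt{2\log L'}=K^2+o(1)$. Put $\lambda=10\log n$ and $b_0=B-\lambda/B$. Run the probability flow of the uniform law on the code, with time denoted by $b$, starting from its marginal at $b_0$. With probability at least $n^{-7}$ over the code and the starting point, $\|J(b_0,B)\|_{\rm op}\ge n^{9/2}$.*

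*Proof.* The velocity is $\sum_i\pi_iu_i$, where the posterior probabilities $\pi_i$ are proportional to
$$w_i(b,y)=\exp\big(b\langle y,u_i\rangle-b^2|u_i|^2/2\big)/L'.$$
The flow preserves marginals, so by symmetry we may take the endpoint to be $\bar y=Bu_1+Z$. Put $\chi=B^{-3}$ and recall that $n\asymp B^{10}$. Except with probability $e^{-cB^4}$,
$$\big||\bar y|^2/n-1\big|\le\chi,\qquad|\langle u_i,u_{i'}\rangle-\mathbf 1\{i=i'\}|\le\chi\quad\text{for all }i,i'. \tag{B.1}$$

**Step (i): a near tie at the endpoint.** Let $\mathcal J=[0.6\lambda,\,0.6\lambda+0.01]$. We have
$$\log w_1(B,\bar y)=B\langle Z,u_1\rangle+B^2(|u_1|^2-1)/2.$$
With probability at least $c/B$, this lies in $\mathcal J$ and the first bound in (B.1) holds. Condition on such $u_1$ and $\bar y$.

Fix $i\ge2$. The variable $x=\langle\bar y,u_i\rangle$ is Gaussian with variance $1+O(\chi)$. The part of $u_i$ orthogonal to $\bar y$ is independent of $x$, and has squared norm within $\chi$ of one with probability at least $1/2$. In that case, $\log w_i(B,\bar y)=Bx-B^2+o(1)$ whenever $|x|\le2B$. The density of $x$ near $B+0.6\lambda/B$ now gives
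$$\mathbb P(\log w_i(B,\bar y)\in\mathcal J)\ge cn^{-6}/(L'B).$$

For $i'\ge2$ and $b\le B$, Gaussian integration gives
$$\mathbb E[L'w_{i'}(b,\bar y)]=(1+b^2/n)^{-n/2}\exp\Big(\frac{b^2|\bar y|^2}{2(n+b^2)}\Big)\le2.$$
Hence, independently of $u_i$, with probability at least $1/2$,
$$\sum_{i'\notin\{1,i\}}\big(w_{i'}(b_0,\bar y)+w_{i'}(B,\bar y)\big)\le8. \tag{B.2}$$
The joint events are disjoint for different $i$, because $w_i\ge n^6>8$. Their total probability, including the conditioning, is at least $cn^{-6}B^{-2}$. After imposing (B.1), it is still at least $n^{-7}$. Work on this event and relabel $i=2$.

**Step (ii): the tie persists backward.** Along the trajectory, $\frac{\mathrm d}{\mathrm db}\langle y,u_i\rangle\ge-\chi$. Thus $w_i(b,y(b))\le e^{\chi\lambda}w_i(b,\bar y)$ on $[b_0,B]$. The quadratic $b\mapsto\log w_i(b,\bar y)$ exceeds its larger endpoint value by at most $(\lambda/B)^2$. By (B.2), $\sum_{i\ge3}w_i\le9$ along the trajectory.

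For $i\in\{1,2\}$, we have $\langle y,u_i\rangle-b|u_i|^2=o(1)$ at $b=B$, and hence on the whole interval. Therefore
$$\frac{\mathrm d}{\mathrm db}\log w_i=B\pi_i+o(1).$$
Since $\pi_1-\pi_2$ has the sign of $\log(w_1/w_2)$, integrating backward gives $|\log(w_1/w_2)|\le0.02$ throughout. Thus $\pi_1,\pi_2\le0.506$. Integrating backward again gives $\log w_1,\log w_2\ge0.09\lambda$, so $\pi_1+\pi_2=1-o(1)$.

**Step (iii): expansion.** Let $\nu$ be the unit vector along $u_1-u_2$. By (2.1), the derivative of the velocity is within $0.01B$ of $(B/2)\nu\nu^\top$ in operator norm. Put $x(b)=J(b_0,b)\nu$ and $Q=2\langle x,\nu\rangle^2-|x|^2\le\langle x,\nu\rangle^2$. Then
$$Q'\ge B\langle x,\nu\rangle^2-0.02B|x|^2=0.96B\langle x,\nu\rangle^2+0.02BQ\ge0.98BQ.$$
As $Q(b_0)=1$, we obtain $|x(B)|^2\ge e^{0.98\lambda}\ge n^9$. ∎

### B.5 Proof of Lemma 6.4

Consider block data $X=\mathsf c+N(0,vI_n)$, where $\mathsf c$ is independent of the Gaussian. A posterior draw at $(t,y)$ is
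$$\xi=\frac{\mathsf c+vty}{1+vt^2}+\sqrt{\frac v{1+vt^2}}\;g, \tag{B.3}$$
where $\mathsf c$ is drawn from its posterior and $g$ is an independent standard Gaussian.

Take $\mathsf c=0$ and $v=v_0$. Under $\mathbb P_1$, the first $D$ coordinates of $S_{\ell_0}-S'_{\ell_0}$ are then independent centered Gaussians with variance at least $\sum_{l<\ell_0}h_l^2\ge\alpha_0^2/N$. This proves the first claim. We now work under $\mathbb P_j$, and put $\alpha=\alpha_{j-1}$ and $v=v_j$.

**Step (i): reduction to one block.** Let $z,z'$ be the first $jD$ coordinates of the two positions at time $\alpha$, after subtracting their respective shifts $\alpha\sum_{i<j}C_i$. By Lemma 3.1, each has law $N(0,\sigma^2I)$, where $\sigma^2=1+v_{j-1}\alpha^2$. The pair is independent of $U_j$ and the level-$j$ codes. Write
$$e=z-z'=\beta z+e_\perp,\qquad e_\perp\perp z,\qquad\rho=\frac{|e|}{\sqrt{jD}},\qquad r=\frac{|e_\perp|}{\sqrt{jD}}.$$
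On $E_j$ the shifts agree, so $|e|=\Gamma_j^-$.

No earlier level acts on the last $D$ of these coordinates. There the pairs $(z_i,z_i')$ are i.i.d. centered Gaussian pairs with equal variances and correlation in $[0,1)$. The squared correlation of $e_i$ and $z_i$ is thus at most $1/2$. By Chebyshev's inequality, the following hold except with probability $O(D^{-1/3})$.

- Both $|z|^2$ and $|z'|^2$ equal $\sigma^2jD(1\pm D^{-1/3})$.
- The last $D$ coordinates carry at least a fraction $0.9/K$ of $|z|^2$.
- On those coordinates, the squared cosine between $e$ and $z$ is at most $0.6$.

Condition on such $z,z'$. Then $|e_\perp|^2\ge\beta^2|z|^2/(3K)$, and hence
$$r^2\ge\rho^2/(4K). \tag{B.4}$$

In the basis $U_j$, the shifted chains evolve independently across blocks by (B.3), with $\mathsf c=a_ju$. We use the theorem of Diaconis et al. (1992): a $p\times2$ submatrix of a Haar orthogonal $k\times k$ matrix, multiplied by $\sqrt k$, is within total variation $O(p/k)$ of a standard Gaussian matrix. Any two blocks of $(U_j^\top z,U_j^\top e)$ are therefore within $O(n/D)$ of two independent copies of
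$$z_*=\frac{|z|}{\sqrt{jD}}\,g,\qquad e_*=\beta z_*+rg', \tag{B.5}$$
where $g,g'\sim N(0,I_n)$ are independent of each other and of the code.

Let $F\in[0,1]$ be a statistic of a block's two trajectories, with mean $\theta$ when they start from $z_*$ and $z_*-e_*$. Its average $\bar F$ over blocks satisfies $\mathbb E(\bar F-\theta)^2=O(n/D)$. Consequently,
$$\theta\ge P^{-20}\quad\Longrightarrow\quad\mathbb P_j(\bar F<\theta/2)=O(n/P)=o(K^{-3}). \tag{B.6}$$
By Lemma 6.1(a), each of $z_*$ and $z_*-e_*$ is within expected total variation
$$\eta+O(\sqrt n\,D^{-1/3})=o(n^{-7}) \tag{B.7}$$
of the block's true marginal at time $\alpha$.

**Step (ii): if $\rho>P^{-9}$, the labels differ.** Let $F$ indicate that the two chains draw different indices in the block at step $\ell_j-1$. The two starting points have coordinatewise correlation $\kappa$, where $1-\kappa^2=|e_\perp|^2/|z'|^2\ge r^2/2$.

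Given the code, let $q_i(y)$ be the probability that a chain started at $y$ draws index $i$ at that step. Let $\pi_i,\pi'_i$ be its means at the two starting points, and put $s=\frac12\sum_i(\pi_i^2+\pi_i'^2)$. By the Hermite expansion, functions of the two starting points have correlation at most $|\kappa|$. Since $\sum_iq_i^2\le1$,
$$\sum_i\mathbb E\,q_i(z_*)q_i(z_*-e_*)\le s+|\kappa|(1-s).$$
A chain started from the true marginal draws a uniform index, so (B.7) gives $\mathbb Es\le1/2$. Hence $\theta\ge(1-|\kappa|)/2\ge r^2/8\ge P^{-20}$. By (B.6), $E_j$ has probability $o(K^{-3})$.

**Step (iii): if $\rho\le P^{-9}$, a gain in distance is retained.** Let $\Delta=\sum_{\ell_{j-1}\le l<\ell_j}h_l^2$, $q=n\rho+\sqrt\Delta$ and $H=P^4q$. Let $e_l$ be the difference of the two block trajectories, and put
$$\psi(x)=\frac x{1+x},\qquad\psi_l=\psi(|e_l|^2/H^2),\qquad F=\psi_{\ell_j}.$$
We claim that
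$$H^2\theta\ge\max\{n\Delta/8,\ 10n\rho^2\}. \tag{B.8}$$
This implies $\theta\ge P^{-20}$. By (B.6), on $E_j$ and outside an event of probability $o(K^{-3})$,
$$(\Gamma_j^+)^2\ge H^2\cdot\frac{jD}n\cdot\frac\theta2\ge5(\Gamma_j^-)^2,$$
which proves the lemma.

To prove (B.8), condition on a code whose words all have norm at most $2$. This holds with probability $1-e^{-cn}$. By (B.3), $e_{l+1}=\lambda_le_l+h_l\zeta_l$ with $\lambda_l\ge1$. The posterior mean of $\mathsf c$ is monotone, so conditionally on the past,
$$\langle e_l,\mathbb E\zeta_l\rangle\ge0,\qquad\mathbb E|\zeta_l|^2\ge n,\qquad\mathbb E|\zeta_l|^4\le Cn^2.$$

For $x,x+\delta\ge0$, we have $\psi(x+\delta)\ge\psi(x)+(\delta-\delta^2)/(1+x)^2$. Apply this with $x=|\lambda_le_l|^2/H^2$ and $x+\delta=|e_{l+1}|^2/H^2$. Writing $\omega_l=nh_l^2/H^2$, we have $\mathbb E\delta\ge\omega_l$ and $\mathbb E\delta^2\le Cx\omega_l+C\omega_l^2$. Since $(1+x)^{-2}\ge1-2\psi(x)$ and $\sum_l\omega_l\le n/P^8$, this yields
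$$\mathbb E\psi_{l+1}\ge(1-C\omega_l)\,\mathbb E\psi_l+\omega_l/2.$$
For any starting points and any $l$ in the stage, it follows that
$$\mathbb EF\ge\frac{n\Delta}{4H^2},\qquad\mathbb EF\ge\tfrac12\mathbb E\psi_l. \tag{B.9}$$
The first bound gives $H^2\theta\ge n\Delta/8$. This proves (B.8) when $\Delta\ge80\rho^2$.

**Step (iv): the gain.** In the remaining case, $q\le2n\rho\le P^{-8}$. Let $y(t)$ be the block's probability flow from $y(\alpha)=z_*$. By (B.3), the change of variables
$$\hat y=\frac y{\sqrt{1+vt^2}},\qquad b=\frac{a_jt}{\sqrt{1+vt^2}}$$
turns it into the flow of Lemma B.1 with $L'=L^-$. By (6.4), $b$ crosses $[b_0,B]$ during the stage. Undoing the scaling only increases the Jacobian. Lemma B.1, (2.2) and (B.7) therefore give $\|J(\alpha,\alpha_j)\|_{\rm op}\ge n^{9/2}$ with probability at least $n^{-7}/2$.

On this event, let $l^*$ be the first index with $\|J(\alpha,t_{l^*})\|_{\rm op}\ge n^{9/2}$, and write $J^*=J(\alpha,t_{l^*})$. Both depend only on $z_*$ and the code. Projecting (B.5) onto a top right singular vector shows that $|J^*e_*|\ge n^{9/2}r/10$ with conditional probability at least $0.9$. We also require $|z_*|\le n$, $|e_*|\le n\rho$ and the bound on the codeword norms. Together these events have probability at least $n^{-7}/4$. Fix such a code and starting points.

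Within distance one of the trajectory, the block velocity $m_t$ and its first two derivatives in $(t,y)$ are bounded by $n^C$. Everywhere, a posterior draw has total variance at most $Cn$. These constants do not depend on $a$, and we now take $a$ large in terms of them.

Since $h_l\le q\le P^{-8}$, we have $\|J^*\|_{\rm op}\le2n^{9/2}$. By (2.2), the same bound holds on every subinterval of $[\alpha,t_{l^*}]$. Let $\delta_l$ be the deviation of either block chain from $y(t_l)$, and let $\tilde\xi_l$ be its draw minus the posterior mean. While $|\delta_l|\le1$, Taylor's formula gives
$$\delta_{l+1}=J(t_l,t_{l+1})\delta_l+h_l\tilde\xi_l+O\big(n^C(h_l|\delta_l|^2+h_l^2)\big).$$
For $l\le l^*$, as long as the earlier deviations are at most one, this implies
$$\delta_l=J(\alpha,t_l)\delta_{\ell_{j-1}}+M_l+\mathrm{Rem}_l,\qquad|\mathrm{Rem}_l|\le P\Big(\max_{i<l}|\delta_i|^2+q^2\Big),$$
where $i$ ranges over the stage and
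$$M_l=J(\alpha,t_l)\sum_{i<l}J(\alpha,t_{i+1})^{-1}h_i\tilde\xi_i.$$

The sum is a martingale, and the inverse Jacobians are contractions. Thus $\mathbb EM_l=0$, and Doob's inequality gives $\mathbb E\max_{l\le l^*}|M_l|^2\le P^2q^2$. Let $\mathcal G$ be the event that $\max_{l\le l^*}|M_l|\le P^3q$ in both chains. Its complement has probability at most $2P^{-4}$.

On $\mathcal G$, induction gives $|\delta_l|\le2P^3q\le1$ and $|\mathrm{Rem}_l|\le5P^7q^2\le q$. In particular, $|e_{l^*}|\le H$. By Cauchy–Schwarz,
$$|\mathbb E(M_{l^*}-M'_{l^*})\mathbf 1_{\mathcal G}|=|\mathbb E(M_{l^*}-M'_{l^*})\mathbf 1_{\mathcal G^c}|\le q.$$
Hence $|\mathbb E\,e_{l^*}\mathbf 1_{\mathcal G}|\ge|J^*e_*|/2-3q\ge n^{9/2}r/40$, where the last step uses (B.4). It follows that
$$H^2\,\mathbb E\psi_{l^*}\ge\tfrac12\mathbb E|e_{l^*}|^2\mathbf 1_{\mathcal G}\ge cn^9r^2.$$
Apply the second bound in (B.9) and remove the conditioning. By (B.4),
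$$H^2\theta\ge cn^{-7}n^9\rho^2/K\ge10n\rho^2.$$
This proves (B.8) and completes the proof of Lemma 6.4. ∎
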